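# A Minimax Theory of Network Transfer under Random Graph Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the minimax rate of transfer learning between smooth latent position networks. A source graph is observed on $n$ nodes. A target graph has the same latent positions but a different kernel, and is observed on only $m$ of the nodes. The task is to estimate all target edge probabilities. Earlier work gave an upper bound for dense graphs and a lower bound only for block models. Under a separation condition on the source kernel, we prove bounds that match up to constants for every smoothness, latent dimension and sparsity. The rate consists of (i) a target term, (ii) a geometry term that pays for the unknown latent coordinates, and (iii) a source term. In particular, transfer is possible exactly when the source degree and the total number of observed target edges both diverge. The main step shows that a spectrum truncated at a fixed level already gives coordinates on the latent space. The rate is attained in polynomial time whenever the target is no smoother than the source, or is at most Lipschitz.

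## 1 Introduction

Measuring the edges of a network is often expensive. A metabolic network, for example, may be mapped completely for one organism but only on a small set of metabolites for a related one. Most nodes then have no observed target edges, so information about them must be transferred from the source.

Jalan et al. [2024] formalized this task with two Hölder kernels on shared $d$-dimensional latent positions. For dense graphs and a $\beta$-Hölder target observed on $m$ nodes, they obtained a mean squared error of order $m^{-\min(\beta,1)/(2d)}$, up to logarithms. However, their lower bound covers only stochastic block models. Their method also compares common-neighbour counts, which stop concentrating in sparse graphs. This leaves an open question: *what is the optimal error of transfer between smooth latent position networks, and how sparse may the two graphs be?*

The theory of random graph shift of Wan, Mu and Kaski [2026], developed for graph classification, suggests a route. They describe a shift as a change in the components of a random graph model (RGM) and pull the discrepancy back to the latent space. They then assume a truncated spectrum, so that complexity is controlled by an amplitude and the last retained eigenvalue.

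In this work, we apply that idea to network transfer, where the truncation can be proved instead of assumed. The difference between two rows of the source kernel has bounded amplitude. If the source separates latent positions, a fixed share of this difference must therefore lie on eigenvalues above a fixed level. Boundedly many eigenvectors then give coordinates on the latent space, and they can be computed once the degree exceeds a constant.

**Contributions.** We find the minimax rate, without logarithmic factors, for all Hölder exponents and sparsity levels. For dense graphs, a polynomial-time estimator at least doubles the previous exponent. As a by-product, we obtain a polynomial-time, minimax-optimal estimator of a single separated graphon in any dimension.

**Related Works.** The closest work is Jalan et al. [2024]. Our separation assumption is a population version of their condition on the two-step graph distance of Mao et al. [2021]. We do not need their assumption relating the neighbour rankings of the two graphs. Jalan et al. [2025] study transfer between low-rank matrices, and Chen et al. [2026] use noisy proxies of the latent positions.

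For a single graph, minimax rates are due to Gao et al. [2015] and Klopp et al. [2017], spectral rates to Xu [2018], and evidence of a computational gap to Luo and Gao [2024]. Efficient estimators for classes of ordered one-dimensional models appear in Chan and Airoldi [2014] and Janssen et al. [2026].

We also borrow several ideas. Spectral embeddings are viewed as images of the latent space by Tang et al. [2013] and Rubin-Delanchy [2020]. Rates for composite functions are studied by Juditsky et al. [2009] and Schmidt-Hieber [2020]. Local polynomial reproduction is classical [Wendland, 2005], and Krieg and Sonnleitner [2024] show that random designs need not lose a logarithm.

## 2 Preliminaries

Let $\mathcal X=[0,1]^d$, let $|\cdot|$ be the Euclidean norm, and write $\bar\gamma=\min(\gamma,1)$. The Hölder ball $\mathcal H^\gamma(L)$ consists of the functions on a Euclidean space whose derivatives of order at most $\ell=\lceil\gamma\rceil-1$ are bounded by $L$, and whose derivatives of order $\ell$ are $(\gamma-\ell)$-Hölder with constant $L$. A function on a cube belongs to the ball if it is the restriction of a member. Vector-valued maps are treated coordinatewise. Further conventions are in Appendix A.

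**Definition 2.1 (Shifted pair of RGMs).** Let $P$ be a distribution on $\mathcal X$, let $W_S,W_T:\mathcal X^2\to[0,1]$ be symmetric, and let $\rho_S,\rho_T\in(0,1]$. Draw $x_1,\dots,x_n$ independently from $P$. Given these positions, draw pairs $(A_{ij},B_{ij})$ independently over $i<j$, with

$$A_{ij}\sim\mathrm{Bern}(\rho_SW_S(x_i,x_j)),\qquad B_{ij}\sim\mathrm{Bern}(\rho_TW_T(x_i,x_j)).$$

The two entries of one pair may be dependent. Both matrices are symmetric with zero diagonal.

**Problem Formulation.** We observe $A$ and $(B_{ij})_{i,j\le m}$, where $2\le m\le n$. By exchangeability, this is the same as observing the target on a uniformly random set of $m$ nodes. With $Q_{ij}=W_T(x_i,x_j)$, the risk of an estimator $\hat Q$ is

$$\epsilon_T(\hat Q)=\mathbb E\,\frac1{n^2}\sum_{i\ne j}(\hat Q_{ij}-Q_{ij})^2 .$$

**Problem Setting.** The positions, $P$, $W_S$ and $W_T$ are unknown. The sparsity levels and the parameters of the assumptions below are known. We write

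$$N=m^2\rho_T,\qquad D=n\rho_S$$

for the scale of the number of observed target edges and of the source degree.

**Model Assumptions.** Fix $\alpha,\beta>0$, $L\ge2$, $\kappa\in(0,1]$ and $\delta\ge0$.

**Assumption 2.2 (Regularity).** $P$ has a density with values in $[1/L,L]$, $W_S\in\mathcal H^\alpha(L)$, and $W_T\in\mathcal H^\beta(L)$.

A constant source kernel says nothing about the positions, so a further condition is necessary. Let $(Tg)(x)=\int W_S(x,y)g(y)\,dP(y)$ and $g_{x,x'}=W_S(x,\cdot)-W_S(x',\cdot)$.

**Assumption 2.3 (Separation).** For all $x,x'\in\mathcal X$,

$$\|Tg_{x,x'}\|_{L_2(P)}\ge\kappa|x-x'|^{\bar\alpha}-\delta .$$

Let $\epsilon_T^*=\inf_{\hat Q}\sup\epsilon_T(\hat Q)$, where the supremum is over all models satisfying both assumptions. For differentiable kernels, separation follows from a simpler condition.

**Proposition 2.4 (One-step separation).** Suppose that Assumption 2.2 holds with $\alpha>1$, and that $\|g_{x,x'}\|_{L_2(P)}\ge\kappa'|x-x'|$ for all $x,x'$, where $\kappa'>0$. Then Assumption 2.3 holds with $\delta=0$ and some $\kappa=\kappa(\kappa',\alpha,d,L)>0$.

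By compactness, this covers every smooth kernel for which $x\mapsto W_S(x,\cdot)$ is injective with injective derivative, such as the Gaussian kernel. The proof is in Appendix B.

## 3 Main Results

Put

$$s=\max(\alpha,1),\qquad a=\min(\beta,s),\qquad\theta=\bar\beta/\bar\alpha .$$

Throughout, the constants $C,c>0$ depend only on $(\alpha,\beta,d,L,\kappa)$.

**Theorem 3.1 (Main Theorem).** Define

$$\Delta=\underbrace{N^{-\frac{\beta}{\beta+d}}}_{\text{target}}+\underbrace{N^{-\frac{2s}{2s+d}}+m^{-\frac{2s}{d}}}_{\text{geometry}}+\underbrace{D^{-\theta}}_{\text{source}} .$$

1. For all $2\le m\le n$, we have $\epsilon_T^*\le C(\Delta+\delta^{2\theta})$.
2. For all $2\le m\le n$, a polynomial-time estimator has risk at most $C(N^{-a/(a+d)}+D^{-\theta}+\delta^{2\theta})$.
3. There is $\kappa_0(\alpha,d)>0$ such that $\epsilon_T^*\ge c\min(1,\Delta)$ whenever $\kappa\le\kappa_0$ and $m\le n/2$.

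Hence $\epsilon_T^*\asymp\min(1,\Delta)$ when $\kappa\le\kappa_0$, $m\le n/2$ and $\delta\le D^{-1/2}$. If also $\beta\le s$, this rate is attained in polynomial time.

We discuss the three terms in this regime.

**Implication I (source): the sparsity threshold.** The minimax risk tends to zero if and only if $n\rho_S\to\infty$ and $m^2\rho_T\to\infty$. The source degree may grow arbitrarily slowly. The observed target graph may even have average degree tending to zero.

**Implication II (target): edges set the sample size.** For dense graphs, part 2 gives $m^{-2a/(a+d)}+n^{-\theta}$. This is $O(m^{-\bar\beta/d})$, the square of the earlier rate. Smoothness beyond Lipschitz also helps: as $\alpha$ and $\beta$ grow, the first exponent tends to $2$.

**Implication III (geometry): a rough source limits a smooth target.** The source determines the positions only up to an $s$-smooth change of coordinates. When $\beta\le s$, the geometry term is dominated by the target term. Otherwise it can be the largest term. For dense graphs with $d=2$ and $\alpha=1$, the rate is $1/m$ for every $\beta\ge2$, however large $n$ is.

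Since $A$ and $B$ may be dependent, the upper bounds also apply to a single graph.

**Corollary 3.2 (Graphon estimation).** Consider the models with $m=n$, $B=A$, $W_T=W_S$, $\alpha=\beta$, $\rho_S=\rho_T=\rho$, $\delta=0$ and $\kappa\le\kappa_0$. Their minimax risk has order

$$\min\big\{1,\ (n^2\rho)^{-\beta/(\beta+d)}+(n\rho)^{-1}\big\},$$

and it is attained in polynomial time.

Without separation, the spectral guarantee of Xu [2018] is the slower rate $(n\rho)^{-2\beta/(2\beta+d)}$.

We now describe the estimators. Split the nodes into their three residue classes modulo $3$. Take one class $I$ as *anchors*, and let $V$ be the union of the other two. Let $O_1,O_2$ be the nodes $i\le m$ in those two classes. Every pair of nodes lies in $V\times V$ for some choice of $I$, so it suffices to estimate $Q$ on $V\times V$. We use only source edges touching $I$ and target edges in $O_1\times O_2$. Given the positions, these two collections are independent.

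Put $\sigma=D^{-1/2}+\delta$. All outputs are clipped to $[0,1]$, so the loss is at most $1$. In proving the upper bounds we may therefore assume that $\sigma$ and $1/N$ are below a small constant. The next two propositions are stated under this convention.

### 3.1 Truncated-Spectrum Coordinates

Let $n_0=|I|$ and $\langle f,g\rangle_I=n_0^{-1}\sum_{j\in I}f_jg_j$. Fix $L'=L'(L,d)\ge1$ such that

$$\|g_{x,x'}\|_\infty\le L'|x-x'|^{\bar\alpha}.\tag{1}$$

Set $\lambda=\kappa/(16L')$ and $r=\lceil4/\lambda^2\rceil$. Neither depends on $n$ or $m$.

1. In the source graph on $I$, delete all edges at nodes of degree above $6n_0\rho_S$. Let $\hat M$ be the resulting adjacency matrix divided by $n_0\rho_S$.
2. Take $\langle\cdot,\cdot\rangle_I$-orthonormal eigenvectors $v^k$ for the eigenvalues of $\hat M$ of modulus at least $\lambda$. Keep at most $r$ of them, and pad with zero vectors to get exactly $r$. Clip their entries to $[-1/\lambda,1/\lambda]$, obtaining $\tilde v^k$.
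3. For $i\in V$, let $u_i\in\mathbb R^r$ have coordinates $(n_0\rho_S)^{-1}\sum_{j\in I}A_{ij}\tilde v^k_j$, clipped to $[-1,1]$.

For the analysis, define $\Psi_k(x)=n_0^{-1}\sum_{j\in I}W_S(x,x_j)\tilde v^k_j$ and $\xi_i=u_i-\Psi(x_i)$. Let $\mathcal C$ be the set of maps $\Psi:\mathbb R^d\to\mathbb R^r$ in $\mathcal H^\alpha(L)$ that satisfy

$$|\Psi(x)-\Psi(x')|\ge\tfrac\kappa8|x-x'|^{\bar\alpha}-\sigma\qquad\text{for all }x,x'\in\mathcal X.\tag{2}$$

**Proposition 3.3.** We have $\mathbb P(\Psi\notin\mathcal C)\le C\sigma^{2\theta}$, and $\mathbb E|\xi_i|^{2\theta}\le C\sigma^{2\theta}$ for every $i\in V$.

No eigengap is needed, because $\Psi$ does not have to approximate any particular population embedding. The proof is in Appendix B.

### 3.2 Pullback to the Latent Space

The map $\Psi$ is unknown. However, any two maps in $\mathcal C$ that explain the same points differ by a smooth change of latent coordinates.

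**Proposition 3.4.** There is a constant $L_1$ for which the following hold.

1. If $\alpha>1$, every $\Psi\in\mathcal C$ admits a map $G:\mathbb R^r\to\mathbb R^d$ in $\mathcal H^\alpha(C)$ with $G(\Psi(x))=x$ on $\mathcal X$.
2. For all $\Psi,\Psi'\in\mathcal C$, there is $\varphi:\mathbb R^d\to\mathbb R^d$ in $\mathcal H^s(L_1)$ such that
$$|x'-\varphi(x)|\le C\big(|\Psi'(x')-\Psi(x)|+\sigma\big)^{1/\bar\alpha}\qquad\text{for all }x,x'\in\mathcal X .$$

The proof is in Appendix C.

### 3.3 Transfer Estimators

**Composite estimator (part 1).** For a family $z=(z_i)_{i\in V}$, let $[z]$ be the sum of its averages over $V$, $O_1$ and $O_2$. Choose $\hat\Psi\in\mathcal C$ and $\hat x_i\in\mathcal X$ that minimize $[\,|u_i-\hat\Psi(\hat x_i)|^{2\theta}]$ up to an additive error $\sigma^{2\theta}$. Define

$$\mathcal G=\{(x,y)\mapsto F(\chi(x),\chi(y)):\ F\in\mathcal H^\beta(L),\ \chi\in\mathcal H^s(L_1)\},$$

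where $\chi$ maps $\mathbb R^d$ to itself. Let $\mathcal G_\varepsilon\subset\mathcal G$ be a smallest $\varepsilon$-net for the supremum norm on $\mathcal X^2$, with

$$\varepsilon^2=N^{-\beta/(\beta+d)}+N^{-2s/(2s+d)}.$$

Output $\hat g(\hat x_i,\hat x_j)$, where $\hat g\in\mathcal G_\varepsilon$ minimizes

$$\sum_{j\in O_1,\,k\in O_2}\big(B_{jk}/\rho_T-g(\hat x_j,\hat x_k)\big)^2 .$$

**Transport estimator (part 2).** Let $h=1/\lceil N^{1/(2a+2d)}\rceil$. For $O\in\{O_1,O_2\}$, call $w\in\mathbb R^{V\times O}$ *feasible* if, for all $i$ and $j$,

$$\sum_jw_{ij}=1,\quad\sum_j|w_{ij}|\le C_0,\quad\sum_i|w_{ij}|\le\frac{C_0|V|}{|O|},\quad|w_{ij}|\le\frac{C_0}{|O|h^d}.\tag{3}$$

The constant $C_0\ge1$ is fixed in Lemma D.2. Uniform weights are always feasible. A feasible $w$ is a signed plan transporting all nodes to the observed ones. Its cost at node $i$ is

$$J_i(w)=\sum_j|w_{ij}|\,|u_j-u_i|^{a/\bar\alpha}+\sum_{1\le|\nu|<a}\Big|\sum_jw_{ij}(u_j-u_i)^\nu\Big|,$$

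where $\nu$ ranges over multi-indices and $|\nu|$ is the total degree. Let $w^1,w^2$ minimize $\sum_iJ_i(w)^2$ over feasible plans for $O_1,O_2$ respectively. With slack variables, each problem is a convex quadratic program of polynomial size. Output

$$w^1B_{O_1\times O_2}(w^2)^\top/\rho_T .$$

Appendix E analyses both estimators, and Appendix F proves the lower bounds.

## 4 Conclusion

We have determined the minimax rate and the sparsity threshold of transfer between smooth latent position networks with a separated source. A spectrum truncated at a fixed level suffices to attain the rate. We do not know whether the optimal rate is attainable in polynomial time for all $\beta>\max(\alpha,1)$, and we have not treated adaptation to unknown smoothness.

# Supplementary Material

## A Notations

We write $\operatorname{avg}_U$ for the average over a finite index set $U$, and $\mathbf e_1$ for the first coordinate vector. Under the convention of Section 3, $n$ and $m$ are large, $n_0\asymp|V|\asymp n$, and $|O_1|\asymp|O_2|\asymp m$. Note that $\bar a=\bar\beta$. Approximate minimizers are chosen from countable dense sets, which makes them measurable.

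We use the following elementary properties of $f\in\mathcal H^\gamma(C)$.

- It is $\bar\gamma$-Hölder, and it lies in $\mathcal H^{\gamma'}(C)$ for $\gamma'\le\gamma$.
- Its Taylor polynomial of degree $\lceil\gamma\rceil-1$ at $x$ has error at most $C|y-x|^\gamma$ at $y$.
- If $\varphi$ or $\varphi-\mathrm{id}$ lies in $\mathcal H^s(C)$ with $s\ge1$, then $f\circ\varphi\in\mathcal H^{\min(\gamma,s)}(C)$.

## B Separation and Truncated Spectrum

### B.1 Proof of Proposition 2.4

Let $x\ne x'$, $g=g_{x,x'}/|x-x'|$ and $F=Tg$. By (1), $F\in\mathcal H^\alpha(LL')$. Moreover,

$$F(x)-F(x')=|x-x'|\,\|g\|_{L_2(P)}^2\ge\kappa'^2|x-x'|,$$

so $\sup_{\mathcal X}|\nabla F|\ge\kappa'^2$. Since $\alpha>1$, the Arzelà–Ascoli theorem shows that the functions with these two properties have compact closure in $C^1(\mathcal X)$. This closure does not contain $0$. Their Lebesgue $L_2$ norms are therefore bounded below by a positive constant. The density of $P$ is at least $1/L$, and the claim follows. ∎

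### B.2 Proof of Proposition 3.3

**Smoothness and noise.** We have $\operatorname{avg}_I|\tilde v^k|\le\|\tilde v^k\|_I\le1$. Hence $\Psi\in\mathcal H^\alpha(L)$ and $|\Psi_k|\le1$ on $\mathcal X$.

Condition on all positions and on the source edges inside $I$. Before clipping, each coordinate of $\xi_i$ is a sum of independent centred variables. These are bounded by $C/D$ and have total variance at most $C/D$. Bernstein's inequality gives $\mathbb E|\xi_i|^{2\theta}\le CD^{-\theta}$, and clipping only decreases the error. It remains to prove (2).

**Empirical separation.** Let $M=(W_S(x_j,x_k)/n_0)_{j,k\in I}$, whose Frobenius norm is at most $1$. Fix $x,x'$, and write $t=|x-x'|^{\bar\alpha}$ and $g=g_{x,x'}$. Identify $g$ with its values at the anchors. Then

$$\|Mg\|_I^2=n_0^{-3}\sum_{j,k,l\in I}W_S(x_j,x_k)W_S(x_j,x_l)g(x_k)g(x_l).$$

Each term is bounded by $L'^2t^2$, and terms with distinct indices have mean $\|Tg\|^2_{L_2(P)}$. Thus the bias is at most $Ct^2/n$, and changing one position changes the value by at most $Ct^2/n$. By McDiarmid's inequality, with probability at least $1-e^{-cn}$,

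$$\|Mg\|_I^2\ge\|Tg\|^2_{L_2(P)}-\kappa^2t^2/4 .$$

This implies $\|Mg\|_I\ge\kappa t/2-\delta$.

Take a union bound over pairs from an $n^{-2/\bar\alpha}$-net of $\mathcal X$ of polynomial size. Moving $x,x'$ to the net changes $t$ by at most $Cn^{-2}$, and changes $g$ by at most $Cn^{-2}$ in supremum norm. Since $Cn^{-2}\le D^{-1/2}$, with probability at least $1-Ce^{-cn}$ we have

$$\|Mg\|_I\ge\kappa t/2-\sigma\qquad\text{for all }x,x'.\tag{4}$$

**Operator concentration.** Condition on the positions, and let $b=\lceil10/\rho_S\rceil$. If $b$ given anchors all have degree above $6n_0\rho_S$, then more than $3bn_0\rho_S$ edges touch them. The expected number of such edges is at most $bn_0\rho_S$. By Chernoff's bound, this event has probability at most $e^{-bn_0\rho_S}\le e^{-10n_0}$.

A union bound over subsets shows that at most $10/\rho_S$ nodes are trimmed, except with probability $e^{-9n_0}$. Apply Theorem G.1 with $q=\lceil\theta\rceil$. The diagonal of $M$ contributes at most $1/n_0$, so with probability at least $1-Cn^{-q}$,

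$$\|\hat M-M\|_{\rm op}\le\eta:=CD^{-1/2}.\tag{5}$$

**Truncation.** Assume (4) and (5). We may take $\eta\le\lambda/2$. By Weyl's inequality and the Frobenius bound, $\hat M$ has at most $4/\lambda^2$ eigenvalues of modulus at least $\lambda$. All of them are therefore retained. Let $\Pi$ be the projection onto their eigenvectors. By (1),

$$\|Mg\|_I\le2\|\Pi g\|_I+(\lambda+\eta)L't\le2\|\Pi g\|_I+\kappa t/8 .$$

Hence $\|\Pi g\|_I\ge3\kappa t/16-\sigma/2$.

A retained eigenvector $v$ with eigenvalue $\hat\lambda$ satisfies

$$v=Mv/\hat\lambda+(\hat M-M)v/\hat\lambda .$$

The first term has entries in $[-1/\lambda,1/\lambda]$. Clipping is the nearest-point projection onto that box, so $\|v-\tilde v\|_I\le\eta/\lambda$. Consequently, for small $\eta$,

$$|\Psi(x)-\Psi(x')|\ge\|\Pi g\|_I-\sqrt r\,(\eta/\lambda)L't\ge\kappa t/8-\sigma .$$

The total failure probability is at most $Cn^{-q}\le C\sigma^{2\theta}$. ∎

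## C Proof of Proposition 3.4

**Part 1.** Let $x\in\mathcal X$, let $v$ be a unit vector, and let $t\le1/2$. Choose $y\in[t,1-t]^d$ with $|x-y|\le\sqrt d\,t$. By (2) and the Hölder continuity of $\nabla\Psi$,

$$t|\nabla\Psi(x)v|\ge|\Psi(y+tv)-\Psi(y)|-Ct^{\min(\alpha,2)}\ge\kappa t/8-\sigma-Ct^{\min(\alpha,2)}.$$

Fix $t$ small, and then take $\sigma$ small. This gives $|\nabla\Psi(x)v|\ge\kappa/16$. So for every $y\in\mathcal X$, the matrix $\nabla\Psi(y)$ has a left inverse $\pi_y$ of norm at most $16/\kappa$.

Define $F_y(x)=y+\pi_y(\Psi(x)-\Psi(y))$. There is a constant $t_1>0$ such that $\|\nabla F_y-\mathrm{Id}\|_{\rm op}\le1/2$ on the ball of radius $t_1$ about $y$. By the inverse function theorem, $F_y$ is injective on that ball, and its image contains the ball of radius $t_1/2$ about $y$. The inverse has bounded $\mathcal H^\alpha$ norm there.

Put $t_2=\kappa t_1/32$, and define

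$$G_y(u)=F_y^{-1}\big(y+\pi_y(u-\Psi(y))\big)\qquad\text{for }|u-\Psi(y)|<t_2 .$$

Suppose that $x\in\mathcal X$ and $|\Psi(x)-\Psi(y)|<t_2$. For $\sigma\le t_2$, inequality (2) gives $|x-y|\le t_1/2$. Hence $G_y(\Psi(x))=x$.

Boundedly many balls of radius $t_2/2$, centred at points $\Psi(y)$, cover $\Psi(\mathcal X)$. Choose smooth functions $\zeta_y$ with bounded derivatives, compactly supported in the corresponding balls of radius $t_2$, and summing to $1$ on $\Psi(\mathcal X)$. Then $G=\sum_y\zeta_yG_y$ has the required properties.

**Part 2.** If $\alpha>1$, let $G'$ be the left inverse of $\Psi'$ and put $\varphi=G'\circ\Psi$. Then $x'-\varphi(x)=G'(\Psi'(x'))-G'(\Psi(x))$, and $G'$ is Lipschitz.

If $\alpha\le1$, put $e(x,x')=(|\Psi'(x')-\Psi(x)|+\sigma)^{1/\alpha}$. Apply (2) to $\Psi'$ and the Hölder bound to $\Psi$. For all $x,x',y,y'\in\mathcal X$ and a constant $C_1$, this gives

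$$|x'-y'|\le C_1\big(e(x,x')+|x-y|+e(y,y')\big).\tag{6}$$

For each coordinate $k$, define the $C_1$-Lipschitz function

$$\varphi_k(x)=\inf_{y,y'\in\mathcal X}\big\{y'_k+C_1|x-y|+C_1e(y,y')\big\}.$$

The choice $(y,y')=(x,x')$ gives $\varphi_k(x)\le x'_k+C_1e(x,x')$. Inequality (6) gives $\varphi_k(x)\ge x'_k-C_1e(x,x')$. Clipping $\varphi_k$ to $[0,1]$ preserves these bounds and makes it bounded. ∎

## D Sampling in the Latent Space

Fix $O\in\{O_1,O_2\}$. In this appendix, polynomials have degree less than $a$.

By equivalence of norms and scaling, there is an integer $\Lambda=\Lambda(a,d)$ with the following property. If a cube $K$ is divided into $\Lambda^d$ congruent subcubes, then any polynomial $q$ oscillates by at most $\frac12\sup_K|q|$ on each of them.

Call a cube $K\subset\mathcal X$ of side $h$ *good* if:

- each of its $\Lambda^d$ subcubes contains at least $|O|(h/\Lambda)^d/(2L)$ positions from $O$;
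- $K$ contains at most $2L|O|h^d$ positions from $O$, and at most $2L|V|h^d$ positions from $V$.

Chernoff's bound gives

$$\mathbb P(K\text{ is not good})\le Ce^{-cmh^d}.\tag{7}$$

On a subcube containing a maximizer of $|q|$, we have $|q|\ge\frac12\sup_K|q|$. Hence, for good $K$ and $p\in\{1,2\}$,

$$\sup_K|q|^p\le\frac{C}{|O|h^d}\sum_{j\in O:\,x_j\in K}|q(x_j)|^p .\tag{8}$$

**Lemma D.1.** There is a random variable $\Gamma\ge0$, determined by the positions, with $\mathbb E\Gamma\le Cm^{-2a/d}$ and

$$\operatorname{avg}_Vf(x_i)^2\le C\operatorname{avg}_Of(x_j)^2+\Gamma\qquad\text{for all }f\in\mathcal H^a(1).$$

*Proof.* If $\mathcal X$ is not good, set $\Gamma=1$. Otherwise start from $\mathcal X$, and split a dyadic cube whenever all its children are good. A good cube has $2L|O|h^d\ge1$, so the process stops. Its leaves partition $\mathcal X$ into good cubes.

On a leaf $K$ of side $h_K$, apply (8) to a Taylor polynomial of $f$. This gives

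$$\sup_Kf^2\le\frac{C}{|O|h_K^d}\sum_{j\in O:\,x_j\in K}f(x_j)^2+Ch_K^{2a}.$$

Multiply by the fraction of $V$ lying in $K$, which is at most $2Lh_K^d$, and sum over the leaves. The inequality follows with $\Gamma=C\sum_Kh_K^{d+2a}$.

There are $h^{-d}$ dyadic cubes of side $h$. Each is a leaf only if one of its children is not good. By (7),

$$\mathbb E\Gamma\le Ce^{-cm}+C\sum_{h\in\{1,1/2,1/4,\dots\}}h^{2a}e^{-cmh^d}\le Cm^{-2a/d}.\qquad∎$$

**Lemma D.2.** Let $h$ be the bandwidth of the transport estimator. For a suitable constant $C_0$, with probability at least $1-C/N$ there is a feasible $w^\circ$ such that $w^\circ_{ij}=0$ whenever $|x_i-x_j|>\sqrt d\,h$, and

$$\Big|\sum_jw^\circ_{ij}f(x_j)-f(x_i)\Big|\le Ch^a\qquad\text{for all }i\in V,\ f\in\mathcal H^a(1).$$

*Proof.* Partition $\mathcal X$ into cubes of side $h$. Since $N\le m^2$, we have $mh^d\ge cm^{a/(a+d)}$. By (7), all the cubes are good except with probability at most $Cm^{-2}\le C/N$.

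Let $x_i\in K$. By (8) with $p=1$, the linear functional $(q(x_j))_{j\in O:\,x_j\in K}\mapsto q(x_i)$ is well defined. Its norm with respect to $\ell_1$ is at most $C/(|O|h^d)$. The Hahn–Banach theorem gives weights supported on these $j$ such that

$$|w^\circ_{ij}|\le\frac{C}{|O|h^d},\qquad\sum_jw^\circ_{ij}q(x_j)=q(x_i)\quad\text{for all }q .$$

Taking $q=1$ gives the first constraint in (3). The upper bounds on the counts in $K$ give the second and third, for a large enough $C_0$. The error bound follows by Taylor expansion at $x_i$. ∎

## E Proof of the Upper Bounds

Let $\mathcal F$ be the $\sigma$-field generated by the positions and the source edges touching $I$. We work on the $\mathcal F$-measurable event $\{\Psi\in\mathcal C\}$. By Proposition 3.3, its complement adds at most $C\sigma^{2\theta}$ to the risk. Note that $\sigma^{2\theta}\le C(D^{-\theta}+\delta^{2\theta})$.

### E.1 Proof of Theorem 3.1, part 1

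**Bounding the alignment error.** Put $e_i=(|\hat\Psi(\hat x_i)-\Psi(x_i)|+\sigma)^\theta$ and $Z=[e_i^2]$. The true pair $(\Psi,(x_i))$ is a candidate in the minimization defining $(\hat\Psi,(\hat x_i))$. Hence

$$Z\le C\big([\,|\xi_i|^{2\theta}]+\sigma^{2\theta}\big),$$

and the right side has mean at most $C\sigma^{2\theta}$. Apply Proposition 3.4 in both directions. It gives $\varphi,\varphi'\in\mathcal H^s(L_1)$ with

$$|\hat x_i-\varphi(x_i)|^{\bar\beta}\le Ce_i,\qquad|x_i-\varphi'(\hat x_i)|^{\bar\beta}\le Ce_i .\tag{9}$$

**Bounding the in-sample error.** Let $\langle\cdot,\cdot\rangle_O$ and $\|\cdot\|_O$ be the normalized inner product and norm on $O_1\times O_2$. Identify $g\in\mathcal G$ with the array $g(\hat x_j,\hat x_k)$. The function $W_T(\varphi'(\cdot),\varphi'(\cdot))$ belongs to $\mathcal G$, so (9) gives

$$\min_{g\in\mathcal G_\varepsilon}\|g-Q\|_O^2\le C(\varepsilon^2+Z).\tag{10}$$

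To bound the size of the net, cover the outer functions $F$ at accuracy $c\varepsilon$ and the inner maps $\chi$ at accuracy $c\varepsilon^{1/\bar\beta}$. Theorem G.2 yields

$$\log(2|\mathcal G_\varepsilon|)\le C\big(\varepsilon^{-2d/\beta}+\varepsilon^{-d/(s\bar\beta)}\big)\le C\big(\varepsilon^{-2d/\beta}+\varepsilon^{-d/s}\big)\le CN\varepsilon^2 .$$

Given $\mathcal F$, the variables $\zeta_{jk}=B_{jk}/\rho_T-Q_{jk}$ are independent and centred. A Bernoulli variable $Y$ with mean $p$ satisfies $\mathbb Ee^{t(Y-p)}\le e^{pt^2}$ for $|t|\le1$. The arrays $f=g-Q$ are uniformly bounded. So for a small constant $c_0\le1/4$,

$$\mathbb E\Big[\exp\Big(c_0\rho_T|O_1||O_2|\big(\pm\langle\zeta,f\rangle_O-\tfrac14\|f\|_O^2\big)\Big)\,\Big|\,\mathcal F\Big]\le1 .$$

Define

$$R=\max_{g\in\mathcal G_\varepsilon}\big(|\langle\zeta,g-Q\rangle_O|-\tfrac14\|g-Q\|_O^2\big).$$

Summing the exponential bounds and applying Jensen's inequality gives $\mathbb E[R\mid\mathcal F]\le C\log(2|\mathcal G_\varepsilon|)/N\le C\varepsilon^2$.

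By the definition of $\hat g$, every $g\in\mathcal G_\varepsilon$ satisfies

$$\|\hat g-Q\|_O^2\le\|g-Q\|_O^2+2\langle\zeta,\hat g-Q\rangle_O-2\langle\zeta,g-Q\rangle_O .$$

Rearranging gives $\|\hat g-Q\|_O^2\le3\|g-Q\|_O^2+8R$. Together with (10),

$$\mathbb E\big[\|\hat g-Q\|_O^2\mid\mathcal F\big]\le C(\varepsilon^2+Z).\tag{11}$$

**Bounding the out-of-sample error.** Pull the error back to the latent space by setting

$$f(x,y)=\hat g(\varphi(x),\varphi(y))-W_T(x,y).$$

Then $f\in\mathcal H^a(C)$. By (9), $f(x_i,x_j)$ differs from $\hat g(\hat x_i,\hat x_j)-Q_{ij}$ by at most $C(e_i+e_j)$.

Lemma D.1 holds simultaneously for all functions in the Hölder ball, so it applies to this random $f$. Use it in the first variable with $O_1$, and then in the second variable with $O_2$. We obtain

$$\operatorname{avg}_{V\times V}\big(\hat g(\hat x_i,\hat x_j)-Q_{ij}\big)^2\le C\big(\|\hat g-Q\|_O^2+Z+\Gamma_1+\Gamma_2\big).$$

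By (11), the risk is at most $C(\varepsilon^2+\sigma^{2\theta}+m^{-2a/d})$. If $a=s$, the last term appears in $\Delta$. If $a=\beta$, it is at most $N^{-\beta/(\beta+d)}$, because $N\le m^2$. ∎

### E.2 Proof of Theorem 3.1, part 2

We also work on the event of Lemma D.2 for both $O_1$ and $O_2$, at an additional cost of $C/N$. Now put

$$e_i=(|\xi_i|+\sigma)^\theta,\qquad Z=[e_i^2],\qquad\bar e_i(w)=e_i+\sum_j|w_{ij}|e_j .$$

Then $\mathbb EZ\le C\sigma^{2\theta}$. For every feasible $w$, the Cauchy–Schwarz inequality and the row and column bounds in (3) give

$$\operatorname{avg}_V\bar e_i(w)^2\le CZ .\tag{12}$$

**The cost controls the bias.** We claim that, for feasible $w$ and $f\in\mathcal H^a(C)$,

$$\Big|\sum_jw_{ij}f(x_j)-f(x_i)\Big|\le C\big(J_i(w)+\bar e_i(w)\big).\tag{13}$$

If $a\le1$, then $a/\bar\alpha=\theta$, and (2) gives

$$|f(x_j)-f(x_i)|\le C\big(|u_j-u_i|^{a/\bar\alpha}+e_i+e_j\big).$$

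Summing against $|w_{ij}|$ and using $\sum_jw_{ij}=1$ proves (13).

If $a>1$, then $\alpha\ge a$ and $\bar\alpha=\theta=1$. Take $G$ from Proposition 3.4, and put $F=f\circ G\in\mathcal H^a(C)$. Then $|f(x_j)-F(u_j)|\le Ce_j$. Taylor expansion of $F$ at $u_i$ gives $|\sum_jw_{ij}F(u_j)-F(u_i)|\le CJ_i(w)$, which proves (13).

**The optimal cost is small.** Take $w^\circ$ from Lemma D.2. The $\xi_i$ are bounded and $a/\bar\alpha\ge\theta$. So on the support of $w^\circ$,

$$|u_j-u_i|^{a/\bar\alpha}\le C(h^a+e_i+e_j).$$

The moment terms of $J_i$ occur only when $a>1$. In that case, $(u_j-u_i)^\nu$ differs from $(\Psi(x_j)-\Psi(x_i))^\nu$ by at most $C(e_i+e_j)$. The function $x\mapsto(\Psi(x)-\Psi(x_i))^\nu$ lies in $\mathcal H^a(C)$ and vanishes at $x_i$, so Lemma D.2 bounds its weighted sum by $Ch^a$.

Altogether, $J_i(w^\circ)\le C(h^a+\bar e_i(w^\circ))$. By optimality and (12),

$$\operatorname{avg}_VJ_i(w^t)^2\le C(h^{2a}+Z),\qquad t=1,2.\tag{14}$$

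This also holds if the program is solved only to additive accuracy $1/N$.

**Combining the bounds.** Given $\mathcal F$, the bias of the output at $(i,i')$ equals

$$\sum_kw^2_{i'k}\Big(\sum_jw^1_{ij}Q_{jk}-Q_{ik}\Big)+\Big(\sum_kw^2_{i'k}Q_{ik}-Q_{ii'}\Big).$$

Apply (13) to each bracket. By (3), (12) and (14), the average squared bias is at most $C(h^{2a}+Z)$. The conditional variance is at most

$$\rho_T^{-1}\sum_j(w^1_{ij})^2\sum_k(w^2_{i'k})^2\le\frac{C}{Nh^{2d}} .$$

Taking expectations and substituting $h$ bounds the risk by $C(N^{-a/(a+d)}+\sigma^{2\theta})$. ∎

## F Proof of the Lower Bounds

### F.1 Proof of Theorem 3.1, part 3

We use models in which $A$ and $B$ are independent given the positions, and which satisfy Assumption 2.3 with $\delta=0$. At least $n^2/8$ ordered pairs $i\ne j$ have $i,j>m$. For each of the four summands of $\Delta$, we give a prior under which the Bayes risk of every such $Q_{ij}$ has at least the required order.

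**A two-point bound.** Suppose that, after some variables are revealed, $Q_{ij}=z_\omega$ for known $z_0,z_1$ and a uniform bit $\omega$. Let $P_0,P_1$ be the two conditional laws of the data. By Theorem G.4, every estimator has conditional mean squared error at least

$$\tfrac14(z_0-z_1)^2\int\min(dP_0,dP_1)\ge\tfrac18(z_0-z_1)^2e^{-\mathrm{KL}(P_0\|P_1)} .\tag{15}$$

All kernels below take values in $[1/4,3/4]$. On this range,

$$\mathrm{KL}\big(\mathrm{Bern}(\rho p)\,\|\,\mathrm{Bern}(\rho q)\big)\le16\rho(p-q)^2 .$$

The numbers $\tau_0,\tau_1,\tau_2$ below are sufficiently small positive constants.

**A separated source.** There is a Euclidean-valued map $\Phi\in\mathcal H^\alpha(C)$ with $|\Phi(x)-\Phi(x')|\ge c|x-x'|^{\bar\alpha}$ on $\mathcal X$, where the constants depend only on $\alpha$ and $d$. For $\alpha\ge1$, take the identity with a smooth cutoff. For $\alpha<1$, use Theorem G.3 and extend coordinatewise.

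Centre $\Phi$, project onto the span of $\Phi(\mathcal X)$, and apply an invertible linear map. We may then assume that $\int_{\mathcal X}\Phi=0$ and $\int_{\mathcal X}\Phi\Phi^\top=\mathrm{Id}$. Put

$$W_0(x,y)=\tfrac12+\tau_0\langle\Phi(x),\Phi(y)\rangle .$$

For this kernel and uniform $P$,

$$\|Tg_{x,x'}\|_{L_2(P)}=\tau_0^2|\Phi(x)-\Phi(x')|\ge2\kappa_0|x-x'|^{\bar\alpha},\tag{16}$$

which defines $\kappa_0$.

Fix a smooth function $b$ with $0\le b\le1$, compactly supported in $(0,1)^d$ and equal to $1$ on $[1/4,3/4]^d$. For a cell $K$ of the grid of side $h$, let $b_K$ be its rescaled copy on $K$.

**Target term.** Take uniform $P$, $W_S=W_0$, $h=1/\lceil N^{1/(2\beta+2d)}\rceil$ and

$$W_T(x,y)=\tfrac12+\tau_1h^\beta\sum_{K,K'}\omega_{KK'}b_K(x)b_{K'}(y).\tag{17}$$

Here $\omega$ is a symmetric array of otherwise independent uniform bits. The supports are disjoint, so $W_T\in\mathcal H^\beta(2)$.

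With probability at least $4^{-d}$, there are cells with $b_K(x_i)=b_{K'}(x_j)=1$. Reveal $x_i$, $x_j$ and all bits except $\omega_{KK'}$, and include the other positions in the data. The remaining bit changes $Q_{ij}$ by $\tau_1h^\beta$. It affects an observed pair with probability at most $2h^{2d}$, so

$$\mathrm{KL}\le CNh^{2\beta+2d}\le C .$$

By (15), the Bayes risk is at least $ch^{2\beta}\ge c\min(1,N^{-\beta/(\beta+d)})$.

**Geometry term.** For independent uniform bits $\omega_K$, define

$$\psi(x)=x+\tau_2h^s\sum_K\omega_Kb_K(x)\,\mathbf e_1 .$$

Since $s\ge1$, we have $\psi-\mathrm{id}\in\mathcal H^s(1)$ and $\|\nabla\psi-\mathrm{Id}\|_{\rm op}\le1/2$. Thus $\psi$ is a diffeomorphism that maps each cell onto itself. Let $y_1,\dots,y_n$ be independent and uniform on $\mathcal X$, and set $x_k=\psi^{-1}(y_k)$. The positions have density $\det\nabla\psi\in[1/2,3/2]$. Take

$$W_S(x,x')=W_0(\psi(x),\psi(x')),\qquad W_T(x,x')=\tfrac12+\tau_1\langle x+x',\mathbf e_1\rangle .$$

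Assumption 2.2 holds. Assumption 2.3 follows from (16), a change of variables, and $|\psi(x)-\psi(x')|\ge|x-x'|/2$. Given the $y_k$, the law of $A$ does not depend on the bits.

With probability $4^{-d}$, the point $y_i$ lies in the concentric cube of side $h/4$ of its cell $K$. Switching $\omega_K$ from $0$ to $1$ then moves $x_i$ by exactly $-\tau_2h^s\mathbf e_1$, provided $\tau_2\le1/8$. Every other position in $K$ moves in the same direction by at most this amount, and positions outside $K$ do not move. Hence $Q_{ij}$ changes by at least $\tau_1\tau_2h^s$. We use two choices of $h$.

- Take $h=1/\lceil N^{1/(2s+d)}\rceil$. Reveal $y_i$, $y_j$ and the other bits, and include the other $y_k$ in the data. An observed pair is affected with probability at most $2h^d$, so $\mathrm{KL}\le CNh^{2s+d}\le C$. The Bayes risk is at least $c\min(1,N^{-2s/(2s+d)})$.
- Take $h=1/(\lceil m^{1/d}\rceil+1)$. Reveal all the $y_k$ and the other bits. With conditional probability $(1-h^d)^m\ge1/e$, no observed node lies in $K$, and then $\mathrm{KL}=0$. The Bayes risk is at least $cm^{-2s/d}$.

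**Source term.** Take uniform $P$, $W_S=W_0$ and $h=1/(2\lceil D^{1/(2\bar\alpha)}\rceil)$. Let $f(t)=t$ if $\beta\ge1$, and $f(t)=h^\beta\sin(\pi t/h)$ if $\beta<1$. Put

$$W_T(x,y)=\tfrac12+\tau_1\big(f(\langle x,\mathbf e_1\rangle)+f(\langle y,\mathbf e_1\rangle)\big).$$

Write $x_i=z+\omega h\mathbf e_1$, where the first coordinate of $z$ lies in an interval $[2kh,(2k+1)h)$ with $k$ an integer. Then $\omega$ is a uniform bit independent of $z$.

Reveal $z$ and all other positions. Since $i>m$, the only observed edges that depend on $\omega$ are the source edges at $i$. Thus $\mathrm{KL}\le CDh^{2\bar\alpha}\le C$. The squared change in $Q_{ij}$, averaged over $z$, is at least $ch^{2\bar\beta}$. By (15), the Bayes risk is at least $c\min(1,D^{-\theta})$.

The largest of the four bounds is at least $c\min(1,\Delta)$. ∎

### F.2 Proof of Corollary 3.2

The upper bound is part 2 of Theorem 3.1, with $a=\beta$ and $\theta=1$. For the lower bound, fix any pair $i\ne j$ and take uniform $P$.

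First, let the common kernel be (17) with $W_0$ in place of the constant $\frac12$. The perturbation has supremum norm and $\bar\beta$-Hölder constant at most $C\tau_1$. It therefore changes the left side of (16) by at most $C\tau_1|x-x'|^{\bar\beta}$, so separation persists.

The argument for the target term applies with one change: the edges at $i$ and $j$ are now observed. They add at most $C\rho h^{2\beta}(nh^d+1)$ to the divergence. This is bounded, because $\rho h^{2\beta}\le1$ and $n^2\rho h^{2\beta+2d}\le1$. We obtain the lower bound $c\min(1,(n^2\rho)^{-\beta/(\beta+d)})$.

Second, let the common kernel be $W_0$, and repeat the argument for the source term. Averaged over $x_j$, the squared change in $Q_{ij}$ is

$$\tau_0^2|\Phi(z+h\mathbf e_1)-\Phi(z)|^2\ge ch^{2\bar\beta}.$$

This gives the lower bound $c\min(1,(n\rho)^{-1})$. ∎

## G Third-Party Results

Besides standard concentration inequalities, we use the following results.

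**Theorem G.1 (Le et al., 2017).** Let $A$ be the adjacency matrix of a graph on $k$ nodes with independent edges of probabilities $p_{ij}$, and let $d_0=k\max_{ij}p_{ij}$. For every $q\ge1$, the following holds with probability at least $1-k^{-q}$. Choose any set of at most $10k/d_0$ nodes and reduce the weights of their edges arbitrarily. If the resulting matrix $A'$ has maximal degree $d'$, then

$$\|A'-\mathbb EA\|_{\rm op}\le Cq^{3/2}\big(\sqrt{d_0}+\sqrt{d'}\big),$$

where $C$ is an absolute constant.

**Theorem G.2 (Kolmogorov and Tikhomirov, 1959).** On a bounded cube in $\mathbb R^k$, the logarithm of the $\varepsilon$-covering number of $\mathcal H^\gamma(L)$ in the supremum norm is at most $C\varepsilon^{-k/\gamma}$ for $0<\varepsilon\le1$. Here $C$ depends only on $\gamma$, $k$, $L$ and the cube.

**Theorem G.3 (Assouad, 1983).** For $0<\alpha<1$, the metric space $([0,1]^d,|x-y|^\alpha)$ has a bi-Lipschitz embedding into a finite-dimensional Euclidean space.

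**Theorem G.4 (Bretagnolle–Huber inequality; Tsybakov, 2009, Lemma 2.6).** Any two probability measures satisfy

$$\int\min(dP_0,dP_1)\ge\tfrac12e^{-\mathrm{KL}(P_0\|P_1)} .$$
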